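# Learning to Latch with Back-Propagation has an Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent neuron that stores a bit in spite of noise transmits gradients poorly. We ask how well the best possible storage mechanism can do. Consider any Lipschitz system whose state is confined to a ball of radius $R$ and receives Gaussian noise of variance $\sigma^2$ per coordinate during $T$ steps, and put $\tau=T\sigma^2/R^2$. We show that, conditionally on the radial components of the noise, all systems that recall the bit have the same mean gradient, up to their recall error. It follows that back-propagation needs $\exp(\tau/2-O(\sqrt\tau))$ sequences to estimate the error gradient, whatever the architecture and the dimension. In the small-noise limit, the least dispersed gradient compatible with perfect recall is log-normal, with second moment $e^\tau$. Explicit systems with two or three units attain both bounds. For a single monotone unit, the optimal exponent is $\pi^2$ times larger.

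## 1 Introduction

Bengio, Simard and Frasconi [1] asked three things of a system that learns to store information: long retention, tolerance of noise, and trainability. They isolated the conflict between these requirements in a minimal task, where a trainable input is followed by a *latching subsystem* and by a long stretch of noise. They proved that gradients vanish when the subsystem is robustly latched to a hyperbolic attractor.

Their task invites an optimization problem that does not seem to have been posed. *Among all latching subsystems, which one passes the most usable gradient back to its input, and how good is that gradient?*

Later work has mostly examined particular mechanisms. Gradients explode at the boundaries of basins [1, 11] and on chaotic attractors [9, 14]. They can persist in gated linear cells [7] and on continuous or periodic attractors [10]. Persistence is not sufficient, since a large gradient may be mostly noise [17], and its mean may depend on events too rare to be sampled. Suh et al. [15] call the latter effect empirical bias.

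The closest quantitative results that we know are the following. Livi [8] derives sample sizes for gated networks from a given decay profile and a stable-law model of gradient fluctuations. Qian and Pehlevan [13] prove an inequality between activity and sensitivity for linear networks. Polyanskiy and Wu [12] allow arbitrary nonlinear maps between noisy stages, but bound the surviving information, not the gradient. We know of no earlier bound on the cost of back-propagation that holds for all architectures.

We attach one number to each of the three requirements:

1. the duration $T$ after which the bit is recalled, with a quality $r\in(0,1]$;
2. the ratio $\sigma/R$ of the noise level to the radius of the state space;
3. the number $N$ of sequences over which the back-propagated gradient must be averaged.

We prove that every system satisfies

$$\sqrt{2\log N}+\sqrt{2\left(1+\sigma^2/R^2\right)\log(4/r)}\;\ge\;\frac{\sigma\sqrt T}{R}, \tag{1}$$

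and that the coefficient of $\log N$ cannot be improved. The bound involves neither the dimension nor the Lipschitz constants, and nothing is assumed about attractors.

Section 2 defines the task and Section 3 looks at three simple latches. Section 4 derives (1) from an exact identity. Section 5 constructs optimal latches. The proofs are collected in the Appendix.

## 2 Minimal Task with an Arbitrary Latch

Let $K\subset\mathbf R^n$ be compact and convex, with $R=\max_{x\in K}|x|>0$.

**Definition 1** *A* latch *on $K$ consists of Lipschitz maps $c:[-1,1]\to K$, $M_t:\mathbf R^n\to K$ and $f:\mathbf R^n\to[-1,1]$. On input $h\in[-1,1]$ it computes*

$$x_1=c(h),\qquad a_t=x_t+\sigma\xi_t,\qquad x_{t+1}=M_t(a_t),\qquad y=f(a_T), \tag{2}$$

*where the $\xi_t$ are independent standard Gaussian vectors. It is* time-invariant *if $M_t$ does not depend on $t$.*

This is the additive-input model of [1] with a bounded map. If the $x_t$ are the activations of $n$ units saturating at $\pm1$, then $R=\sqrt n$. Throughout, we write

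$$\rho=\sigma^2/R^2,\qquad \tau=T\rho .$$

The inputs $h=\pm1$ encode the two classes, and $\mathbf E_h$ denotes expectation at input $h$. The symbol $\mathbf E$ also averages over $h$ uniform on $[-1,1]$, which corresponds to a randomly initialized trainable input. Fixed inputs are covered in Section 4.2.

Back-propagation computes $g=\partial y/\partial h$. Since each $a_t$ has a density, the chain rule applies almost surely.

**Definition 2** *The* recall *of a latch is $r=\frac12(\mathbf E_1y-\mathbf E_{-1}y)$.*

Guessing class $+1$ with probability $(1+y)/2$ gives accuracy $(1+r)/2$. Integration over $h$ gives $\mathbf Eg=r$. So the mean gradient of a working latch does not vanish, and the question is how many sequences are needed to see it.

**Definition 3** *Let $G$ be an integrable random variable with nonzero mean, and let $\bar G_N$ be the average of $N$ independent copies. The* batch size *of $G$ is the least $N$ such that $\mathbf E|\bar G_N-\mathbf EG|\le\frac12|\mathbf EG|$. The batch size of a latch is that of $g$.*

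## 3 Three Simple Candidate Solutions

Write $\operatorname{clip}(u)=\max(-1,\min(1,u))$. The first two candidates have one unit, with $c(h)=Rh$ and $f=M/R$.

The saturating unit $M(a)=R\operatorname{clip}(2a/R)$ resembles the neuron of [1]. It loses its bit with probability at most $Te^{-1/(8\rho)}$, so storage alone only needs $R^2/\sigma^2$ of order $\log T$. Its gradient equals $2^T$ with probability $r2^{-T}$ and is zero otherwise.

The linear cell $M(a)=R\operatorname{clip}(a/R)$ has $g\in\{0,1\}$. Its recall is the probability that a random walk stays in $[-R,R]$, which becomes small when $\tau$ is large.

The third candidate stores $h$ as an angle, along a spiral that winds many times near a circle of radius $R$. After $T$ steps the angle has diffused by about $\sqrt\tau$, which is harmless if there are enough turns. The noiseless derivative along the spiral is $1$, so this latch seems to satisfy all three requirements.

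An informal calculation shows the flaw. An outward displacement $\sigma\zeta_t$ multiplies the sensitivity of the angle by about $1-\sqrt\rho\,\zeta_t$. The product of these factors is approximately

$$L=\exp\left(-\sqrt\tau\,W-\tau/2\right),\qquad W=\frac1{\sqrt T}\sum_{t=1}^T\zeta_t . \tag{3}$$

This variable has mean $1$, but the mean comes from values of $W$ near $-\sqrt\tau$, whose probability is about $e^{-\tau/2}$. One might blame the curvature of the circle. We now show that the same factor is present in every latch.

## 4 Back-Propagation through a General Latch

### 4.1 Analysis

**Definition 4** *Let the $\eta_t$ be auxiliary independent standard Gaussian scalars. The* radial noise *is $\zeta=(\zeta_1,\dots,\zeta_T)$, where*

$$\zeta_t=\frac{x_t\cdot\xi_t+\sqrt{R^2-|x_t|^2}\;\eta_t}{R}.$$

Given the past, $\zeta_t$ is standard Gaussian. Hence $\zeta$ is a standard Gaussian vector for every latch and every input. From now on, $W$ and $L$ are defined by (3) using this $\zeta$.

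Let $\nu=(\nu_1,\dots,\nu_T)$ consist of further independent exponential variables of mean $1$. The density of $\zeta-\sqrt\rho\,\nu$ with respect to the law of $\zeta$ is

$$\Lambda(\zeta)=\prod_{t=1}^T\int_0^\infty \exp\left(-u-\sqrt\rho\,u\zeta_t-\rho u^2/2\right)du .$$

**Theorem 1** *For every latch and every bounded measurable $F:\mathbf R^T\to\mathbf R$,*

$$\mathbf E[g\,F(\zeta)]=\tfrac12(\mathbf E_1-\mathbf E_{-1})\left[y\,F(\zeta-\sqrt\rho\,\nu)\right]. \tag{4}$$

*Consequently,*

$$\big|\mathbf E[g\mid\zeta]\big|\le\Lambda(\zeta)\quad\text{a.s.},\qquad \mathbf E\big|\mathbf E[g\mid\zeta]-\Lambda(\zeta)\big|=1-r . \tag{5}$$

Proof: in the Appendix.

The function $\Lambda$ does not depend on $c$, $M_t$ or $f$. A designer who obtains good recall therefore has almost no control over $\mathbf E[g\mid\zeta]$. Weighting sequences by their gradient shifts each radial component inward, by $\sqrt\rho$ on average. One such shift is hardly noticeable, but $T$ of them move $W$ by $\sqrt\tau$ standard deviations.

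**Theorem 2** *The batch size of every latch with $r>0$ satisfies (1).*

Proof: in the Appendix.

At fixed recall and batch size, $R^2/\sigma^2$ must thus grow linearly with $T$, whereas logarithmic growth was enough for storage. The next result concerns the whole distribution of $g$.

**Theorem 3** *For every latch and every $k>0$,*

$$\mathbf E(g-k)_+\;\ge\;\mathbf E(L-k)_+-(1-r)-\rho/8 . \tag{6}$$

*Along any sequence of latches with $\tau$ fixed, $\rho\to0$ and $r\to1$,*

$$\liminf\mathbf E|g|^\beta\ge e^{\beta(\beta-1)\tau/2}\qquad\text{for all }\beta>1 .$$

*If moreover $\mathbf Eg^2\to e^\tau$, then $\mathbf E(g-L)^2\to0$.*

Proof: in the Appendix.

In this limit the log-normal law is the least dispersed one available, and all latches of minimal variance have the same gradient.

### 4.2 Consequences for the Weights

Now let $y$ stand for any Lipschitz cost of $a_T$ with values in $[-1,1]$. The input may be fixed or have any law. Suppose the maps depend on a weight, and let $b_s$ be the derivative of $x_s$ with respect to that weight, with the previous state held fixed. The part of the weight gradient that spans at least $d$ steps, $1\le d<T$, and its natural scale are

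$$G_d=\sum_{s\le T-d}b_s\cdot\nabla_{a_s}y,\qquad S_d=\frac1\sigma\sum_{s\le T-d}\mathbf E|b_s| .$$

**Theorem 4** *Suppose $S_d<\infty$ and $\mathbf EG_d\ne0$. Then $|\mathbf EG_d|\le S_d$, and the batch size of $G_d$ satisfies (1) with $T$ replaced by $d$ and $r$ replaced by $|\mathbf EG_d|/S_d$.*

Proof: in the Appendix.

If the $b_s$ are bounded, $S_d$ grows at most linearly with $T$. Then the long-range part of the gradient either has a mean exponentially small in $d\rho$, up to this linear factor, or has an exponentially large batch size.

## 5 Alternative Latches

### 5.1 Storing along a Curve

Call $K$ *admissible* if it is a disc centered at the origin, or an origin-symmetric convex body in dimension $n\ge3$. This includes the cubes $[-1,1]^n$ with $n\ge 3$.

**Theorem 5** *Let $K$ be admissible.*

*(a) For every $\tau>0$ there are time-invariant latches on $K$ with $T\rho=\tau$, $\rho\to0$, $r\to1$ and $\mathbf E(g-L)^2\to0$.*

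*(b) For $\tau\ge1$, the least batch size among latches on $K$ with $T\rho=\tau$, $\rho\le1$ and $r\ge\frac12$ is $\exp(\tau/2+O(\sqrt\tau))$.*

*(c) For every $\epsilon\in(0,\frac12)$ there is a constant $C$ with the following property. For each sufficiently small $\sigma$, a single time-invariant latch on $K$ satisfies*

$$r\ge1-\epsilon,\qquad \log N\le\left(\tfrac12+\epsilon\right)\tau+C$$

*simultaneously for all $T\le\exp\left((R/\sigma)^{1/25}\right)$.*

Proof: in the Appendix.

We have not optimized the exponent $1/25$. Part (c) shows that (1) remains sharp for durations far longer than any power of $R/\sigma$.

In the disc we use the spiral of Section 3. Spirals are classical analog codes, going back to Shannon and Kotel'nikov (see [5]), where they serve to reduce distortion. In a general body we use a different curve. One coordinate oscillates between values close to $\pm R$, a second records the position within an oscillation, and a third counts the oscillations. The last two may have arbitrarily small ranges, provided the noise is small enough.

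### 5.2 A Single Unit

Call a latch on $[-R,R]$ *monotone* if $c$, $f$ and all the $M_t$ are monotone. The neuron of [1] and the linear cell are of this kind.

**Theorem 6** *For every $\epsilon>0$ there are constants $C$ and $\rho_0>0$ such that:*

*(a) every monotone latch with $r\ge\frac12$ and $\rho\le\rho_0$ has $\log N\ge(\pi^2/2-\epsilon)\tau-C$;*

*(b) for every $\tau\ge1$ and all sufficiently large $T$, some time-invariant monotone latch with $T\rho=\tau$ has $r\ge\frac12$ and $\log N\le(\pi^2/2+\epsilon)\tau+C$.*

Proof: in the Appendix.

Adding two small units to a monotone neuron can therefore divide the optimal exponent by $\pi^2$. Further units bring no gain at the same radius. The sensitivity profile of the optimal single unit is proportional to $\cos^2(\pi x/2R)$, known in statistics as the density of least Fisher information on an interval [2].

### 5.3 Other Error Signals

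The price is specific to derivatives taken along a sequence. Half the difference between the outputs for $h=1$ and $h=-1$ has mean $r$ and variance at most $1$, for every $T$. The likelihood-ratio estimator $y\,c'(h)\cdot\xi_1/\sigma$ [16] has mean $\mathbf E_hg$ and variance at most $|c'(h)|^2/\sigma^2$. This supports the proposal in [1] to propagate finite variations. By Theorem 2, no redesign of the latch at fixed $\sigma/R$ gives back-propagation a cost independent of $T$.

## 6 Conclusion

For bounded systems with Gaussian noise, the conflict between storage and back-propagation is governed by $\tau=T\sigma^2/R^2$. The best batch size is $\exp(\tau/2+O(\sqrt\tau))$, and the best gradient is log-normal.

The lower bounds concern the plain average of back-propagated gradients and its mean absolute error. They do not rule out learning with clipped or normalized gradients. They also require noise on every coordinate, since a noiseless cell can hold $h$ with $g=1$.

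The matching constructions use small noise and general Lipschitz maps. We have not determined the optimal exponent for non-monotone single units, or for planar bodies other than the disc. For the square, (1) and the inscribed disc place it between $\tau/2$ and $\tau$.

## Appendix

The first lemma perturbs the dynamics by a change of Gaussian measure, in the manner of the Bismut–Elworthy–Li formula [4]. We choose a perturbation whose Jacobian is a multiple of the identity, so that it commutes with the unknown Jacobians of the latch.

**Lemma 1** *Let $V$ be a smooth vector field near $K$ with Jacobian $V'(x)=v(x)I$, where $v$ is scalar. For $z_1,\dots,z_T\in\mathbf C$ put*

$$Z=\prod_t\exp\left(z_tV(x_t)\cdot\xi_t-\tfrac12z_t^2|V(x_t)|^2\right),\qquad J=\prod_t\big(1+\sigma z_tv(x_t)\big).$$

*Then $\mathbf E[gZJ]=\frac12(\mathbf E_1-\mathbf E_{-1})[yZ]$.*

*Proof.* Let $e_z=\exp(zV(x)\cdot\xi-z^2|V(x)|^2/2)$. For bounded Lipschitz $u:\mathbf R^n\to\mathbf C$, put $P_zu(x)=\mathbf E[u(x+\sigma\xi)e_z]$. This is the integral of $u$ against a smooth Gaussian kernel, so it is smooth near $K$ and Lipschitz on $K$.

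We have $\nabla_xe_z=zv(\xi-zV)e_z$. Gaussian integration by parts gives $\mathbf E[(\xi-zV)\,u\,e_z]=\sigma\mathbf E[\nabla u\;e_z]$. Differentiating under the expectation, by dominated convergence,

$$\nabla P_zu(x)=(1+\sigma zv(x))\,\mathbf E[\nabla u(x+\sigma\xi)\,e_z]. \tag{7}$$

Define bounded Lipschitz functions by $u_T=f$ and $u_{t-1}=(P_{z_t}u_t)\circ M_{t-1}$. Let $Z_{>s}$ and $J_{>s}$ be the products restricted to $t>s$. Backward induction using (7) gives, for almost every $a$,

$$u_s(a)=\mathbf E[yZ_{>s}\mid a_s=a],\qquad \nabla u_s(a)=\mathbf E[\nabla_{a_s}y\;Z_{>s}J_{>s}\mid a_s=a]. \tag{8}$$

Hence $\mathbf E_h[yZ]=P_{z_1}u_1(c(h))$ is Lipschitz in $h$, with derivative $\mathbf E_h[gZJ]$ almost everywhere. Integrate over $h$. $\square$

The second lemma adapts the rare-event and truncation arguments used for importance sampling in [3]; see also [15].

**Lemma 2** *Let $G$ have mean $r>0$ and batch size $N$.*

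*(i) If an event $A$ satisfies $|\mathbf E[G1_{A^c}]|\le r/4$, then $N\,\mathbf P(A)\ge\frac12$.*

*(ii) If $r\ge\frac12$ and $1<\beta\le2$, then $N\le\left\lceil(64\,\mathbf E|G|^\beta)^{1/(\beta-1)}\right\rceil$.*

*Proof.* (i) Let $\Omega$ be the event that $A$ occurs in none of the $N$ trials. By independence, $\mathbf E[\bar G_N1_\Omega]=\mathbf E[G1_{A^c}]\,\mathbf P(A^c)^{N-1}\le r/4$. Therefore

$$\frac r4\ge\frac12\mathbf E|\bar G_N-r|=\mathbf E(r-\bar G_N)_+\ge\mathbf E[(r-\bar G_N)1_\Omega]\ge r\big(1-N\mathbf P(A)\big)-\frac r4 .$$

(ii) For an integer $j$, put $\theta=j^{1-\beta}\mathbf E|G|^\beta$. Split $G$ according to whether $|G|\le j$. Bounding the first part by its variance and the second by its absolute mean gives $\mathbf E|\bar G_j-r|\le\sqrt\theta+2\theta$. This is less than $\frac14$ when $\theta\le\frac1{64}$. $\square$

**Proof of Theorem 1:**

Apply Lemma 1 with $V(x)=x/R$ and $z_t=i\omega_t$, where $\omega\in\mathbf R^T$. The average of $e^{i\omega\cdot\zeta}$ over the $\eta_t$ is $e^{-|\omega|^2/2}Z$. The factor $J=\prod_t(1+i\sqrt\rho\,\omega_t)$ is deterministic, and $1/J=\mathbf Ee^{-i\sqrt\rho\,\omega\cdot\nu}$. This proves (4) for $F(\zeta)=e^{i\omega\cdot\zeta}$.

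Both sides of (4) integrate $F$ against finite signed measures. These have the same Fourier transform, so they are equal.

Since $|y|\le1$, equation (4) gives $|\mathbf E[gF(\zeta)]|\le\mathbf E[|F(\zeta)|\Lambda(\zeta)]$ for all bounded $F$. This is the first part of (5). The second follows from $\mathbf E\Lambda=1$ and $\mathbf Eg=r$. $\square$

**Proof of Theorem 2:**

Put $\Theta=\sqrt{\rho/T}\sum_t\nu_t$, which has mean $\sqrt\tau$ and variance $\rho$. By (5), for every $w$,

$$\left|\mathbf E[g1_{W>w}]\right|\le\mathbf P(W-\Theta>w). \tag{9}$$

For $\lambda\ge0$ we have $\mathbf Ee^{-\lambda(\nu_t-1)}=e^\lambda/(1+\lambda)\le e^{\lambda^2/2}$. Chernoff's bound then gives, for $u\ge0$,

$$\mathbf P(W-\Theta>u-\sqrt\tau)\le e^{-u^2/(2+2\rho)}.$$

Choose $u=\sqrt{2(1+\rho)\log(4/r)}$, so that the right side is $r/4$, and put $w=u-\sqrt\tau$. If $w\ge0$, inequality (1) is immediate. Otherwise, apply Lemma 2(i) to $A=\{W\le w\}$. Since $\mathbf P(A)\le\frac12e^{-w^2/2}$, we obtain $N\ge e^{w^2/2}$, which is (1). $\square$

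**Proof of Theorem 3:**

Let $\Phi$ be the standard Gaussian distribution function. Since $|\Phi''|\le\frac14$, Taylor's formula bounds the right side of (9):

$$\mathbf E\,\Phi(-w-\Theta)\le\Phi(-w-\sqrt\tau)+\rho/8=\mathbf E[L1_{W>w}]+\rho/8 .$$

Choose $w$ so that $\{W\le w\}=\{L\ge k\}$. Then

$$\mathbf E(g-k)_+\ge\mathbf E[(g-k)1_{W\le w}]\ge r-\mathbf E[L1_{W>w}]-\rho/8-k\Phi(w).$$

This is (6), because $\mathbf EL=1$. The moment bound follows from Fatou's lemma, the identity $\mathbf Eg_+^\beta=\beta(\beta-1)\int_0^\infty k^{\beta-2}\mathbf E(g-k)_+dk$, and $\mathbf EL^\beta=e^{\beta(\beta-1)\tau/2}$.

For the last claim, write $L_k=\min(L,k)=F(W)$, with $F$ bounded and continuous. By (5), $|\mathbf E[gL_k]-\mathbf EF(W-\Theta)|\le k(1-r)$. Since $\Theta\to\sqrt\tau$ in probability,

$$\mathbf E[gL_k]\to\mathbf EF(W-\sqrt\tau)=\mathbf E[LL_k].$$

If $\mathbf Eg^2\to\mathbf EL^2$, it follows that $\mathbf E(g-L_k)^2\to\mathbf E(L-L_k)^2$. Use the triangle inequality and let $k\to\infty$. $\square$

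**Proof of Theorem 4:**

Let $\zeta^*$ and $\nu^*$ be the last $d$ coordinates of $\zeta$ and $\nu$. Use (8) with $V=x/R$, with $z_t=i\omega_t$ for $t>T-d$, and with $z_t=0$ otherwise. The vector $b_s$ is determined before $\xi_s$ is drawn, so integration by parts in $\xi_s$ gives

$$\mathbf E[b_s\cdot\nabla u_s(a_s)]=\sigma^{-1}\mathbf E[(b_s\cdot\xi_s)\,u_s(a_s)].$$

The Fourier argument of Theorem 1 turns this into

$$\mathbf E[(b_s\cdot\nabla_{a_s}y)F(\zeta^*)]=\sigma^{-1}\mathbf E[(b_s\cdot\xi_s)\,y\,F(\zeta^*-\sqrt\rho\,\nu^*)],\qquad s\le T-d .$$

The pair $(\zeta^*,\nu^*)$ is independent of $(b_s,\xi_s)$, and $\mathbf E|b_s\cdot\xi_s|\le\mathbf E|b_s|$. Summing over $s$ gives $|\mathbf E[G_d\mid\zeta^*]|\le S_d\Lambda(\zeta^*)$, where $\Lambda$ now has $d$ factors. In particular $|\mathbf EG_d|\le S_d$. The proof of Theorem 2 used only a bound of this form, so it applies to $\pm G_d/S_d$. $\square$

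**Latches Built from Curves**

From here on we rescale so that $R=1$. A *track* is a smooth curve $c:[-1,1]\to K$ together with a smooth function $D:\mathbf R^n\to\mathbf R$ such that $D(c(s))=s$. We require $|c'|$ and the derivatives of $D$ of orders $1$ to $4$ to be bounded by some $B\ge1$. Put $p(s)=\nabla D(c(s))$.

For $\mu\in[0,1]$ and $\sigma\le1$, define

$$D_\sigma=D-\tfrac12\sigma^2\Delta D,\qquad Q=\operatorname{clip}\big((1+\mu\sigma^2)D_\sigma\big),\qquad M=c\circ Q,$$

where $\Delta$ is the Laplacian. The positions $s_0=h$ and $s_t=Q(a_t)$ satisfy

$$s_t=\operatorname{clip}\big((1+\mu\sigma^2)(s_{t-1}+X(s_{t-1},\xi_t))\big),\qquad X(s,\xi)=D_\sigma(c(s)+\sigma\xi)-s .$$

Write $X'=\partial X/\partial s$. Almost surely, $\partial s_t/\partial s_{t-1}$ equals $(1+\mu\sigma^2)(1+X')$ if $|s_t|<1$. It is zero otherwise, since $Q$ is then at an extremum.

Taylor's formula gives

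$$X=\sigma p\cdot\xi+\tfrac12\sigma^2\big(\xi^{\top}\nabla^2D(c(s))\,\xi-\Delta D(c(s))\big)+O\big(B^2\sigma^3(1+|\xi|)^3\big).$$

The same expansion holds after differentiation in $s$, with the same form of remainder. In both cases the second term has mean zero. Also $|X|+|X'|=O(B^2\sigma(1+|\xi|))$. Hence, uniformly in $s$,

$$\mathbf EX\simeq0,\quad \mathbf EX'\simeq0,\quad \mathbf EX^2\simeq\sigma^2|p|^2,\quad \mathbf EXX'\simeq\sigma^2p\cdot p',\quad \mathbf EX'^2\simeq\sigma^2|p'|^2, \tag{10}$$

where $\simeq$ allows an error $O(B^6\sigma^3)$ whose constant depends only on $n$. The third absolute moments are also $O(B^6\sigma^3)$.

For $\beta\in[1,2]$ and all real $u$, we have $|1+u|^\beta=1+\beta u+\frac12\beta(\beta-1)u^2+O(|u|^3)$. Therefore

$$\mathbf E|1+X'|^\beta\simeq1+\tfrac12\beta(\beta-1)\sigma^2|p'|^2 . \tag{11}$$

So $p$ controls forgetting, while $p'$ controls the dispersion of the gradient.

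**Lemma 3** *Let $K$ be admissible and $\kappa>0$. There is a constant $C$ such that, for every $m\ge1$, some track has $|p|\le C/m$, $|p'|^2\le1+\kappa$ and $B\le Cm^3$.*

*Proof.* Identify the disc with the unit disc of $\mathbf C$. For small $\delta>0$ put

$$c(s)=e^{\delta(s-1)+ims},\qquad D(a)=s+\frac{\sin(\arg a-ms)}{m}\quad\text{with } s=1+\frac{\log|a|}{\delta}.$$

Multiply $D$ by a fixed smooth cutoff, compactly supported in $\mathbf C\setminus\{0\}$ and equal to $1$ near the annulus $e^{-2\delta}\le|a|\le1$. On the curve, $D=s$ and $\nabla D=m^{-1}\nabla\arg a$. Thus $p=i/(m\bar c)$ and $|p'|^2\le e^{4\delta}(1+\delta^2)$, which is at most $1+\kappa$ for small $\delta$.

Now let $n\ge3$, and take the first axis through a point of $K$ of norm $1$. By symmetry and convexity, for every $b\in(0,1)$ there is $\delta>0$ such that $K$ contains $[-b,b]\times[-\delta,\delta]^2\times\{0\}^{n-3}$.

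Choose $b$ close to $1$ and a smooth $1$-periodic function $\chi$ of mean zero, with $|\chi|\le b$, such that $I=\int_0^1\chi^2$ satisfies $b^2/I^2\le1+\kappa$. A smoothed square wave will do. Let $q$ be a periodic primitive of $-\chi/I$. Then $\int_0^1q\chi'=1$, so $1-q\chi'$ has a periodic primitive $\psi$. Fix $A>0$ with $|\psi|\le A\delta$. Omitting zero coordinates, put

$$c(s)=\big(\chi(ms),\ \psi(ms)/A,\ \delta s\big),\qquad p(s)=\frac1m\big(q(ms),\ A,\ 0\big).$$

Then $p\cdot c'=1$ and $|p'|\le b/I$. Define $D(a)=s+p(s)\cdot(a-c(s))$ with $s=a_3/\delta$, multiplied by a fixed compactly supported cutoff equal to $1$ near $K$. On the curve, $D=s$ and $\nabla D=p+(1-p\cdot c')\nabla s=p$.

In both constructions $|c'|=O(m)$, and the derivatives of $D$ of order $j\ge1$ are $O(m^{j-1})$. $\square$

**Proof of Theorem 5:**

Use Lemma 3 with $\kappa\in(0,1)$ fixed and $m=\sigma^{-1/24}$. Then $m^3B^6\sigma\to0$ as $\sigma\to0$.

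(a) Take $\mu=0$, $f=Q$ and $\sigma^2=\tau/T$, and let $T\to\infty$. Clipping does not increase the distance to $h$. By (10), each step therefore increases $\mathbf E_h(s_t-h)^2$ by at most $C^2\sigma^2/m^2+O(B^6\sigma^3)=o(\sigma^2)$. Hence $r\to1$.

By (11) and successive conditioning, $\mathbf Eg^2\le e^{(1+\kappa)\tau+o(1)}$. Let $\kappa\to0$ along a diagonal sequence and apply Theorem 3.

(b) The lower bound is Theorem 2. For the upper bound, the latches of (a) satisfy $\mathbf E|g|^\beta\to e^{\beta(\beta-1)\tau/2}$ for $1<\beta\le2$. Apply Lemma 2(ii) with $\beta=1+\tau^{-1/2}$.

(c) Take $\mu=\kappa^2$ and $f=\operatorname{clip}(2Q)$. Before clipping, the increment from position $s$ is $U=\mu\sigma^2s+(1+\mu\sigma^2)X$. We have $m|U|=O(mB^2\sigma(1+|\xi|))$ and $mB^2\sigma\to0$. Expanding the exponential to second order and using (10),

$$\mathbf Ee^{-mU}=1-m\mu\sigma^2s+O(\sigma^2)+O(m^3B^6\sigma^3).$$

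For small $\sigma$ this is at most $1$ for all $s\ge\frac12$.

Start from $h=1$ and stop the process when it first falls below $\frac12$. Since $e^{-m\operatorname{clip}(u)}\le e^{-mu}+e^{-m}$, the stopped process satisfies $\mathbf Ee^{-ms_T}\le(T+1)e^{-m}$. So it stops by time $T$ with probability at most $(T+1)e^{-m/2}$, and otherwise $y=1$. The same argument applies to $h=-1$. Hence $r\ge1-2(T+1)e^{-m/2}$, which tends to $1$ uniformly for $T\le\exp(\sigma^{-1/25})$.

With $\beta=1+\kappa$, equation (11) gives

$$\mathbf E|g|^\beta\le4\exp\Big(\tau\big[\beta\kappa^2+\tfrac12\beta\kappa(1+\kappa)+o(1)\big]\Big),$$

where $o(1)$ does not depend on $T$. Lemma 2(ii) yields $\log N\le\left[\beta\kappa+\frac12(1+\kappa)^2+o(1)\right]\tau+C$. Choose $\kappa$ small in terms of $\epsilon$. $\square$

**Proof of Theorem 6:**

(a) Monotonicity and $r>0$ imply $g\ge0$. Fix $\alpha\in(0,\pi/2)$ and $j>0$ with $2\alpha^2j/(j+1)>\pi^2/2-\epsilon$. Apply Lemma 1 with

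$$V(x)=\tan\alpha x,\qquad v=\alpha(1+V^2),\qquad z_t=z=\frac{2\sigma\alpha}{j+1}.$$

Put $Y=ZJ>0$. Since $Z>0$ and $\mathbf E_hZ=1$, the lemma gives $\mathbf E[gY]\le1$. Hence $0\le\mathbf E[g1_{Y>8}]\le\frac18\le r/4$.

Given the past, the factor of $Y^{-j}$ at time $t$ has expectation

$$(1+\sigma zv)^{-j}\exp\left(\tfrac12j(j+1)z^2V^2\right)=\exp\left(-\frac{2\alpha^2j}{j+1}\sigma^2+O(\sigma^4)\right),$$

because the terms in $V^2$ cancel. For small $\sigma$, Markov's inequality gives $\mathbf P(Y\le8)\le8^je^{-(\pi^2/2-\epsilon)\tau}$. Apply Lemma 2(i) to $A=\{Y\le8\}$.

(b) Let $D_*(x)=x+\pi^{-1}\sin\pi x$. For $\delta\in(0,\frac14)$ use the track $D=D_*/(1-\delta)$, $c=D^{-1}$, with $\mu=0$ and $f=Q$. The range of $c$ is $[-b,b]$, where $D_*(b)=1-\delta$ and $b<1$. We keep $\delta$ and $\tau$ fixed while $\sigma^2=\tau/T\to0$.

For small $\sigma$, the function $D_\sigma$ is increasing on $|x|\le(1+b)/2$. It exceeds $1$ to the right of this interval and is below $-1$ to the left. So the latch is monotone.

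*Recall.* Write $x=c(s)$ and $\phi(s)=\sqrt{(1-s)^2+\delta^2}$. With absolute constants $C_i$, on $[-1,1]$ we have

$$D_*'(x)\le C_1(1-x)^2,\qquad (1-x)^3\le C_2(1-D_*(x)).$$

Also $1-D_*(x)=1-s+\delta s\le2\phi$. Therefore $p\le C_3\phi^{2/3}$. As $\phi''=\delta^2/\phi^3$ and $\phi\ge\delta$, we get $p^2\phi''\le C_4\delta^{1/3}$.

Clipping does not increase $\phi$, so (10) and Taylor's formula give

$$\mathbf E_1(1-y)\le\mathbf E_1\phi(s_T)\le\delta+C_4\tau\delta^{1/3}+o(1).$$

By symmetry $r=\mathbf E_1y$. Taking $\delta$ to be a small absolute constant times $\tau^{-3}$ ensures $r\ge\frac12$ for large $T$.

*Gradient.* For $\beta$ slightly above $1$, put

$$\gamma=\tfrac12\left(4\beta-3-\sqrt{9-8\beta}\right),\qquad H(s)=\cos^{-\gamma}(\pi x/2)\ge1 .$$

Extend $H$ to a positive smooth function on $\mathbf R$ with bounded derivatives. By (10),

$$\mathbf E\left[|1+X'|^\beta H(s+X)\right]=H+\sigma^2\mathcal AH+O(\sigma^3),$$

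$$\mathcal AH=\tfrac12p^2H''+\beta pp'H'+\tfrac12\beta(\beta-1)p'^2H .$$

Here $p\,\frac{d}{ds}=\frac d{dx}$ and $p'=-\pi\tan(\pi x/2)$. Substituting,

$$\frac{\mathcal AH}{H}=\frac{\pi^2}8\Big[\gamma+\big(\gamma^2-(4\beta-3)\gamma+4\beta(\beta-1)\big)\tan^2\frac{\pi x}2\Big]=\frac{\pi^2\gamma}8,$$

by the choice of $\gamma$. Clipped steps have derivative zero. So each step multiplies $\mathbf E\left[|\partial s_t/\partial h|^\beta H(s_t)\right]$ by at most $1+\pi^2\gamma\sigma^2/8+O(\sigma^3)$, and

$$\mathbf E|g|^\beta\le\Big(\max_{[-1,1]}H\Big)\,e^{\pi^2\gamma\tau/8+o(1)} .$$

Since $\delta=\int_b^12\cos^2(\pi x/2)\,dx\le2\cos^2(\pi b/2)$, the maximum is at most $(2/\delta)^{\gamma/2}$, which is polynomial in $\tau$. Finally, $\gamma/(\beta-1)\to4$ as $\beta\to1$. Fix $\beta$ close enough to $1$ and apply Lemma 2(ii). $\square$
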